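# No Best Exploration Lies Between Fibonaccian and Binary

Claude

*Autonomous unpublished manuscript*

### Deterministic order-invariant search on a line

#### SUMMARY

A point is to be found on a line by sequential, nonrandomized observations. Any prior assumption is allowed, provided it is order-invariant: it refers only to finitely many relations among the points, such as signs and comparisons of values, and it survives the removal of points other than the one sought.

We prove that the best procedure either needs a bounded number of observations, or may have to inspect every point, or reduces the uncertainty by a definite asymptotic ratio per observation. The three largest ratios that occur are 2, the golden ratio 1.618…, and 1.509…. Every problem whose ratio exceeds √2 and is not 2 contains the search for the maximum of a unimodal sequence. For an order-invariant family of continuous functions, each with a unique interior maximum and constant on no interval, the maximum either cannot be localized at all or is best localized at the golden ratio.

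---

Kiefer [1] and Johnson [2] showed that the best way to locate the maximum of a unimodal function is governed by the numbers $F_0=F_1=1$, $F_m=F_{m-1}+F_{m-2}$. In Johnson's discrete form, $m\ge1$ observations suffice for $F_{m+1}-1$ points and for no more. He offered unimodality as a first step toward the general problem of exploration without regularity conditions.

Later authors treated other assumptions one at a time, among them zeros of derivatives [3, 4] and false answers [5]. Here we treat all order-invariant assumptions at once and ask which optimal speeds are possible.

**Definition.** A *pattern* is a finite linearly ordered set carrying a fixed finite list of relations, taken up to isomorphism. An *instance* is a pattern with one point designated as the *target*. An *order-invariant problem* is a class of instances closed under deletion of any point other than the target.

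The searcher knows the number of points. He chooses positions one at a time, without randomizing, and sees the pattern on those chosen. Let $q(n)$ be the least number of observations that can always be made to include the target, on instances of at most $n$ points.

If the pattern of an instance determines its target, as it does for a maximum, the target is then also identified, since the observed points form an instance. The relation $f(x)>0$ describes the search for a change of sign. The relation $f(x)<f(y)$ describes the search for a maximum under any assumption on the shape of $f$. In the latter case numerical values add nothing, because an adversary can supply numbers to fit the comparisons as they arise.

Put $\tau=\frac12(1+\sqrt5)$, and let $\rho=1.5094\ldots$ be the positive root of $\rho^5=3\rho^2+1$.

**Theorem 1.** *For every order-invariant problem, exactly one of the following holds.*

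1. *$q(n)$ is bounded.*
2. *$q(n)=n$ for every $n$.*
3. *$q(n)\sim\log n/\log\lambda$ for some $\lambda>1$, called the ratio of the problem.*

*In the third case,*
$$\lambda=2,\qquad\text{or}\qquad\lambda=\tau,\qquad\text{or}\qquad\lambda\le\rho .$$
*Each of $2$, $\tau$ and $\rho$ is the ratio of some problem.*

Thus a procedure that improves on the golden ratio by any amount implies the existence of one asymptotically as fast as bisection. A procedure that improves on $\rho$ implies one asymptotically as fast as Fibonacci search.

The closest earlier classification known to me is that of Kaiser and Klazar [6], who found a Fibonacci threshold for the *number* of members of a permutation class. That number does not govern search. An increasing sequence with a larger entry inserted has only $n$ forms, yet needs $n$ observations.

The separation of logarithmic from linear cost below follows the idea of inference dimension [7]. The use of Ramsey's theorem against search procedures goes back to Yao [8], and our ranks are modelled on Littlestone's mistake trees [9]. To my knowledge, the gaps among the ratios and the universal role of the unimodal problem (Theorem 3) are new.

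#### The Logarithmic Case

A pattern of $t$ points has $t+1$ *gaps*, counting the two ends. A gap is *live* if a target can be inserted in it to give an instance. An unobserved target always lies in a live gap of the observed pattern. When points are deleted from a pattern, a gap containing a formerly live gap is live. During a search, the *length* of a gap is one more than the number of positions in it, so that lengths add when a gap is divided.

Let $a$, the number of *sites*, be the supremum of the integers $b\ge 0$ with this property: for every $N$, some pattern has $b$ live gaps separated from one another and from both ends by at least $N$ points. If $a$ is finite, fix $N$ for which $a+1$ such gaps are impossible. Then no pattern has more than $k=(a+2)N$ live gaps.

**Lemma 1.** *If $a=0$, then $q$ is bounded. If $a=\infty$, then $q(n)=n$. Otherwise $q(n)/\log n$ has a finite limit, and $q(n)\ge a\log_2n-O(1)$.*

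**Proof.** If $a=0$, the target is among the first $N$ or last $N$ points.

Next we show that
$$q(n)\ge b\log_2(\lfloor n/b\rfloor+1)\qquad\text{for }1\le b\le\min(a,n).\tag{1}$$
Take a pattern in which $b$ live gaps separate $b+1$ very large blocks. By the product form of Ramsey's theorem, we may keep $n$ points of each block so that the pattern of a subset depends only on how many points it takes from each block.

An adversary marks off $b$ consecutive runs of $\lfloor n/b\rfloor$ positions and assigns any remaining positions to the last block. Positions in run $i$ will be assigned to block $i$ or block $i+1$. When an undecided position is observed, he assigns it, together with the undecided positions of its run on one side, so as to leave the larger side undecided. While any undecided position remains, the target can be put there. This proves (1). Taking $b=n$ settles the case $a=\infty$.

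Now let $a$ be finite. Bisect every nonempty live gap, and repeat. This gives $q(n)\le k\lceil\log_2(n+1)\rceil$.

To see that the limit exists, fix $m>3k$. Divide the points into $m$ consecutive cells of at most $\lceil n/m\rceil$ points, and choose a representative of each. Run the best $m$-point procedure on the representatives for $q(m)$ steps, or until it is undefined.

If the representative of the target's cell were replaced by the target, we would have an $m$-point instance. The two runs agree until that cell is chosen, so it is chosen. Hence the target has been observed, or lies within $\lceil n/m\rceil$ of an end of a live gap. These candidates form a smaller instance. For large $n$,
$$q(n)\le q(m)+q(\lfloor 3kn/m\rfloor).$$
Iteration gives $\limsup q(n)/\log n\le q(m)/\log(m/3k)$. Letting $m\to\infty$ along a suitable sequence shows that the upper and lower limits agree. ∎

#### The First- and Second-Order Cases

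We attach two kinds of rank to a gap. Both are $-1$ if the gap is not live, and at least $0$ if it is.

- The *rank* is at least $h+1$ if one point can be inserted in the gap so that both new gaps have rank at least $h$.
- For $M\ge0$, the *$M$-rank* is at least $h+1$ if two points can be inserted so that each of the two outer gaps has $M$-rank at least $h$ after a suitable insertion of $M$ further points between those two. The two outer gaps may use different further insertions.

Induction on $h$, by deleting the extra points, shows that ranks are monotone: when points are added anywhere, no part of a gap has greater rank than the gap had.

There are only finitely many patterns of each size. So in a gap of infinite rank, of either kind, the insertions can be chosen to leave both outer gaps with infinite rank.

Borrowing Kiefer's terms, call a problem *first order* if the single gap of the empty pattern has finite rank. Call it *second order* if that rank is infinite but some $M$-rank of the gap is finite. Otherwise call it *higher order*.

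**Theorem 2.** *Suppose $1\le a<\infty$. A first-order problem has*
$$q(n)=a\log_2n+O(\sqrt{\log n}).$$
*A second-order problem has*
$$q(n)\le a\log_\tau n+O(\sqrt{\log n}).$$
*The implied constants depend on the problem.*

**Proof.** The lower bound is in Lemma 1. In the first case put $\beta=2$. In the second put $\beta=\tau$, and let "rank" mean an $M$-rank that is finite. Let $h$ be the rank of the initial gap, and put $s=\lceil\sqrt{\log n}\,\rceil$. Call a gap *long* if its length exceeds $C2^s$, where $C$ is large in terms of $N$ and $M$.

Repeat the following phase while a long live gap remains.

*Step 1.* Observe the $N$ positions at each end of every long live gap. At most $a$ of the central parts remain live.

*Step 2.* Consider each such part, and let $r$ be the rank that its gap $g$ had at the start of the phase. Perform $s$ steps of bisection in it if $\beta=2$, or of golden-section search if $\beta=\tau$, rounding to the nearest positions.

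At each step the current interval contains one or two observed points, respectively, and an outer piece must be discarded. For bisection, discard a piece of rank less than $r$. For golden section, discard a piece whose rank would be less than $r$ after *every* insertion of $M$ points between the two interior points. Such a piece exists, since otherwise the definition and monotonicity would give $g$ rank at least $r+1$.

*Step 3 (second order only).* At most $k$ discarded pieces are now live. For each, make sure that $M$ points have been observed between the two points at which it was discarded. The choice of $C$ leaves room for this.

A phase costs $as+O(1)$ observations. Afterward, every live gap inside $g$ either has smaller rank than $g$ had, or has at most $2\beta^{-s}$ times its length. Along a nested sequence of live gaps the rank falls at most $h$ times. So the number of phases is at most
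$$h+1+\frac{\log(n+1)}{s\log\beta-\log2}.$$
Repeated bisection disposes of the remaining live gaps in $O(s)$ observations. The total is $a\log_\beta n+O(s+s^{-1}\log n)$. ∎

We now show that every problem not of first order contains Johnson's.

**Theorem 3.** *Suppose a problem is not of first order. For each $n$, one can assign to every unimodal permutation of length $n$ an $n$-point instance such that*

- *the target is at the position of the maximum, and*
- *the pattern on any set of other positions is determined by the comparisons among the entries at those positions, by a rule independent of the permutation.*

*Consequently $q(n)>m$ whenever $m\geq1$ and $n\ge F_{m+1}$.*

We need a special case of Milliken's theorem [10], and include its proof. A *copy* of the infinite binary tree is its image in itself under a map taking left descendants to left descendants and right descendants to right descendants. A *chain* is a sequence of nodes, each a descendant of the one before. A chain of $t$ nodes makes $t-1$ *turns*, each left or right.

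**Lemma 2.** *If the chains of $t$ nodes are coloured with finitely many colours, there is a copy in which the colour of a chain depends only on its turns.*

**Proof.** Let $t=1$. There are a node $u$ and a colour that occurs below every descendant of $u$; otherwise we could descend and exclude the colours one by one. Choose the copy from nodes of that colour.

To pass from $t$ to $t+1$, build a copy from the top down. Having chosen a node $u$, consider the finitely many $t$-chains of chosen nodes ending at $u$. By the case $t=1$, shrink each of the two subtrees of $u$ to a copy in which the colours of these chains, extended by a node $v$, do not depend on $v$. Continue inside these copies. Each $t$-chain now has one colour for extension to the left and one for extension to the right. Apply the induction hypothesis to this pair of colours. ∎

**Proof of Theorem 3.** Divide the initial gap by a point into two gaps of infinite rank. Treat each of them, separately, in the same way, and continue. We obtain an infinite binary tree with a point at each node and a pattern along each branch. Every gap reached is live. By Lemma 2, pass to a copy in which the pattern on any chain of fewer than $n$ nodes depends only on its turns.

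Given a unimodal permutation, list its $n-1$ nonmaximal entries in increasing order. Descend the copy from its root, turning right at the $i$-th node if the $i$-th entry lies to the left of the maximum, and left otherwise. The $n-1$ points met, with a target in the gap reached, form an instance. They stand in the same left-to-right order as the corresponding entries.

For a subset of these entries, the comparisons give their order in the chain. They also give its turns, since each turn points toward the largest entry of the subset. This proves the two assertions.

Any procedure for the given problem can therefore be run on a unimodal permutation, and behaves as on the assigned instance until it observes the maximum. The last statement is now Johnson's bound [2, Theorem 2], whose adversary needs no ties. ∎

This simulation applies equally to randomized procedures and to procedures that observe in batches. Lower bounds for unimodal search in those models pass to every problem not of first order.

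#### The Higher-Order Case

**Theorem 4.** *Every higher-order problem has $q(n)\ge\log_\rho n-O(1)$. There is one with $q(n)=\log_\rho n+O(1)$.*

**Proof of the lower bound.** Fix $n$, and call a gap *rich* if its $n$-rank is infinite. Let $L_m\ge1$ be the greatest length of a rich gap for which, all other positions having been disclosed, $m$ further observations can suffice. If $q(n)\le m$, then $n+1\le L_m$. We show that $L_m\le16\rho^m$.

In a rich gap the adversary prepares a plan. He applies the definition of the $n$-rank $n$ times keeping the right gap, then $n$ times keeping the left gap, and then once more. After deleting surplus points he has $n$ left *guards*, two *twins*, and $n$ right guards. Each of the two gaps between the twins and the guards is rich after a suitable insertion of $n$ points between the twins.

The plan shows that a nonempty rich gap can contain the target, so $L_0=1$.

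The first observation divides the gap into intervals $A$ and $B$. We use the same letters for lengths, and suppose $A\le B$. The adversary answers with a twin, chosen so that the other twin is held in reserve on the side of $B$. Thereafter he keeps one interval *open* on each side, and has three moves.

(a) He may answer an observation in an open interval with a guard, filling the positions beyond it with guards, outermost first. The nearer part stays open.

(b) He may answer an observation in the open interval on the side of $B$ with the reserve twin, if it is unused. The farther part stays open.

(c) He may at any time disclose everything outside one open interval, using guards and the appropriate points between the twins. By monotonicity that interval is then rich, and he may make a new plan in it.

Suppose $m$ observations suffice, and write $u_i=L_{m-i}$. Move (c) gives the following rule.

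> After $i$ observations, an open interval has length at most $u_i$. If the next observation misses it, its length is at most $u_{i+1}$. If the next observation divides it, each part has length at most $u_{i+1}$.

In particular $L_m\le2L_{m-1}$. Now let $m\ge5$.

If the second observation misses $B$, then $A+B\le2u_2$. Otherwise $A\le u_2$, and $B$ is divided into a near part $B_1$ and a far part $B_2$. If $A\le u_3$, then $A+B\le u_1+u_3$.

Suppose then that $A>u_3$. By (a) or (b), either $B_1$ or $B_2$ can be left open together with $A$. In both cases the third observation must fall in $A$. Hence $B_1,B_2\le u_3$.

Follow the case in which $B_1$ is open. The third observation divides $A$ into a near part $A_1$ and a far part $A_2\le u_3$. If $A_1\le u_5$, then $A+B\le3u_3+u_5$.

If $A_1>u_5$, the adversary uses (a). This leaves $A_1$ and $B_1$ open, with the twin still in reserve. If the fourth observation misses $B_1$, then $B_1\le u_4$. If it divides $B_1$, either part can be left open with $A_1$, and the fifth observation must fall in $A_1$. Then $B_1\le2u_5$.

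Collecting the cases,
$$L_m\le\max\{2u_2,\ \ u_1+u_3,\ \ 3u_3+u_5,\ \ u_2+u_3+u_4,\ \ u_2+u_3+2u_5\}.$$
With $\rho^{-i}$ in place of $u_i$, the third entry is exactly $1$. The others are, to three places, $.878$, $.953$, $.922$ and $.985$. Since $L_m\le16$ for $m\le4$, induction gives $L_m\le16\rho^m$.

**A problem attaining the bound.** Give each point a height and a label. The heights rise weakly to the target, which is strictly highest, and then fall weakly. Points of equal height are consecutive. The target has a label of its own. Every other point has one of four labels:

- *first* or *last*, allowed only on the first or last point of its height;
- *left* or *right*, which truthfully gives the direction of the target.

The searcher sees labels and comparisons of heights. This class is closed under deletion.

It is also of higher order. In the current gap insert two points of a new greatest height, labelled *first* and *last*. Insert $M$ points of the same height between them, all pointing toward whichever outer gap is wanted. The construction can be repeated in that gap indefinitely.

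The searcher keeps two intervals, on either side of a *centre*. The centre is an observed point, or a stretch of equal height between two observed points. At most one interval is *exposed*, meaning that it may contain further points of the centre's height. For a one-point centre, the right interval is exposed if the label is *first* or *right*, and the left interval otherwise. A directional label eliminates the opposite side altogether.

An observation divides one interval into a near and a far part. Unless it finds the target, there are three outcomes. A directional label is used in preference to the height.

(i) The point is lower than the centre, or points toward it. The far part is eliminated.

(ii) The point is higher than the centre, or points away from it. It becomes the new centre, between the near and far parts.

(iii) The point has the height of the centre and is labelled as the end of that height. This happens only in an exposed interval. The near part joins the centre, and neither interval is exposed afterward.

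We may lengthen intervals at their outer ends. A prescribed observation in territory already eliminated, or outside the instance, is simply treated as outcome (i).

Put $\mu=1/\rho$, so that $3\mu^3+\mu^5=1$. Consider three shapes for the pair of lengths, listed without regard to left and right:
$$D=(1,\ \mu^2),\qquad E=(2\mu^2,\ \mu^2+\mu^4),\qquad G=(\mu+\mu^3,\ \mu).$$
In $G$ we require that the first interval not be exposed. Always divide the first interval, according to the table. Each outcome fits inside $\mu$ times the shape shown.

| Shape | Near part | Far part | (i) | (ii) | (iii) |
|---|---|---|---|---|---|
| $D$ | $\mu^3+\mu^5$ | $2\mu^3$ | $E$ | $E$ | $G$ |
| $E$, second interval not exposed | $\mu^2$ | $\mu^2$ | $G$ | $G$ | $G$ |
| $E$, second interval exposed | $\mu^3$ | $2\mu^2-\mu^3$ | $D$ | $D$ | impossible |
| $G$ | $\mu^3$ | $\mu$ | $D$ | $D$ | impossible |

Each entry follows from an identity or from the values
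$$\mu D\approx(.6625,\ .2908),\quad \mu E\approx(.5816,\ .4184),\quad \mu G\approx(.6316,\ .4389),\quad 2\mu^2-\mu^3\approx.587.$$
In outcome (ii) of the second row the two lengths are equal, and we take an unexposed interval as the first.

After one initial observation the intervals fit inside $D$ scaled by $O(n)$. Follow the table with real coordinates, observing the nearest positions, until the scale is bounded. Then observe what remains. This takes $\log_\rho n+O(1)$ observations. ∎

**Proof of Theorem 1.** Lemma 1 gives the three cases. If $2\le a<\infty$, it also gives $\lambda\le\sqrt2<\rho$. Let $a=1$. A first-order problem has $\lambda=2$ by Theorem 2. A second-order problem has $\lambda=\tau$ by Theorems 2 and 3. A higher-order problem has $\lambda\le\rho$ by Theorem 4. The three values are attained by the search for the first positive term of an increasing sequence, by unimodal search, and by the example above. ∎

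#### The Case of a Maximum

For maxima of sequences with distinct values, the conditions become explicit. A *rising spike* is an increasing sequence with a new largest entry inserted anywhere. A *falling spike* is defined in the same way from a decreasing sequence. A *spiked valley* consists of a decreasing sequence, then the largest entry, then an increasing sequence.

**Theorem 5.** *Let the instances of an order-invariant problem be permutations, with the largest entry as target.*

1. *If the class contains all rising spikes or all falling spikes, then $q(n)=n$. Otherwise $q(n)=O(\log n)$.*
2. *In the latter case, if the class omits some unimodal permutation and some spiked valley, then $q(n)=a\log_2n+O(\sqrt{\log n})$ for an integer $a\ge0$. If it does not, Johnson's lower bound holds for every $n$.*

**Proof.** Either family of spikes gives $a=\infty$. Conversely, let $a=\infty$. Take a pattern with many live gaps, and keep just one point between each two consecutive ones. Every gap of the result is live, and the same is true of its subsequences. It has a long monotone subsequence. So the class contains all rising spikes or all falling spikes, and Lemma 1 gives the first statement.

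Suppose the problem is not of first order. In the tree of Theorem 3, the comparison of a point with a descendant depends only on the turn between them. There are four possibilities.

If the descendant is always higher, the assigned instances are all the unimodal permutations. If it is always lower, they are all the spiked valleys. The other two possibilities give the rising and the falling spikes.

Conversely, each of the first two families has infinite rank: insert each new point above, or respectively below, all earlier ones. Lemma 1 and Theorems 2 and 3 finish the proof. ∎

#### The Continuous Case

Let $\mathcal F$ be a nonempty family of functions on $(0,1)$, each attaining its maximum at exactly one point. Suppose $\mathcal F$ is closed under increasing homeomorphisms of both the argument and the value. Let $\ell_m$ be the infimum of the total lengths to which $m$ sequential, nonrandomized evaluations can always confine the maximum.

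**Theorem 6.** *Either $\ell_m=1$ for all $m$, or $\ell_m=\lambda^{-m+o(m)}$ with $\lambda=2$, $\lambda=\tau$, or $1<\lambda\le\rho$. If the functions are continuous and constant on no interval, the second alternative can occur only with $\lambda=\tau$.*

**Proof.** The finite samples containing the maximum, with the relation $f(x)<f(y)$, form an order-invariant problem with $a\ge1$. By invariance, after any observations the maximum may lie anywhere in any live gap.

Suppose $m$ evaluations guarantee total length $\ell<1$. Supply this procedure with values chosen from the comparisons by a fixed rule. It can then ask for only finitely many different points. For large $n$ we may round these to distinct positions of an $n$-point instance. This leaves at most $\ell n+O(1)$ candidates, which again form an instance. Repetition gives $q(n)=O(\log n)$ and $\ell\ge\lambda^{-m}$.

Conversely, apply the argument of Lemma 1 to $n$ equal cells of $(0,1)$. It confines the maximum to total length $2k/n$ with $q(n)$ evaluations. Theorem 1 now gives the first statement.

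Now let the functions be continuous and constant on no interval, and let $a$ be finite. Let $f$ have its maximum at $x_0$. We claim that
$$b<x_0<c<d\ \text{ and }\ f(d)>f(b)\quad\Longrightarrow\quad f(c)>f(d).\tag{2}$$
Otherwise, since $f$ is not constant on $[c,d]$, we can move $c$ or $d$ inward so that $f(c)<f(d)$ and still $f(b)<f(d)$. Then $f$ rises through a common range of values on both $[b,x_0]$ and $[c,d]$. The first passages through increasing levels in that range give every rising spike. So $a=\infty$, a contradiction. Symmetrically,
$$b<c<x_0<d\ \text{ and }\ f(b)>f(d)\quad\Longrightarrow\quad f(c)>f(b).\tag{3}$$

Suppose a pattern $b_1<b_2<x<y<d_1<d_2$ had both $(b_2,x)$ and $(y,d_1)$ live. By symmetry take $f(x)\le f(y)$. From the first gap and (2), $f(y)\le f(b_i)$. From the second gap and (3), $f(b_i)\le f(d_j)$. From the first gap again, $f(d_j)\le f(b_i)$. Thus the four outer values are equal.

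Take a function realizing the first live gap. By (2) it has no larger value on $[d_1,d_2]$, so it has a smaller one there. Then (3) gives $f(b_2)>f(b_1)$, a contradiction.

A problem with two sites contains such a six-point pattern. So does a higher-order problem, by the plan in Theorem 4. Hence $a=1$ and the order is at most two.

Finally, continuity lets us choose points on either side of $x_0$ at any levels sufficiently near the maximum. First passages toward $x_0$ produce every unimodal permutation. So the order is exactly two, and $\lambda=\tau$. ∎

We have not determined which ratios occur below $\rho$. The example attaining $\rho$ uses labels as well as comparisons, and we do not claim that $\rho$ is attained by a maximum problem with comparisons alone.
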